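# The Price of Convexity for Population Squared Loss: Matching Exponents for Parities

Claude

*Autonomous unpublished manuscript*

## Abstract

How many parameters does a model need if only its expected squared losses must be convex? We answer this for the $2^d$ parities, scaled to $\pm1/2$ and approximated within a fixed $L^2$ error $\varepsilon\le1/4$. Under uniform inputs and with real outputs, $\Theta(2^{d/2})$ parameters are necessary and sufficient. Bounded models with convex loss at every input and label need $\Theta(2^d)$. If a fraction $\alpha\le1/2$ of the input distribution is chosen as favorably as possible, the population answer becomes $\min\{2^{d/2},\alpha^{-1}\}$ for real outputs and $\min\{2^{d/2},\alpha^{-2}\}$ for outputs in $[-1,1]$, up to factors polynomial in $d$. The constructions for these two formulas use one irrelevant input bit, and we do not claim that they can be evaluated efficiently. The lower bounds tolerate a constant amount of normalized negative curvature.

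## 1 Introduction

*The Price of Convexity in Squared-Loss Representations* (Anonymous, 2026) proves that a bounded model approximating all parities on $d$ bits needs at least $2^{d/2}-1$ parameters if its squared loss is convex, or nearly convex, at every input and label. That hypothesis constrains each input separately, and it includes labels that no target produces. A learner minimizing expected loss needs much less. This suggests a question:

> How much of the lower bound remains if convexity is required only of the population risk of each target?

The sign-rank argument is unavailable here, because the predictions at a single input need have no convexity property. Nevertheless, the exponent $d/2$ survives, and it is the correct exponent for the weaker hypothesis. Under the original hypothesis the correct exponent is $d$.

**Results.** The table gives the least parameter dimension for fixed $L^2$ error $0<\varepsilon\le1/4$. The last column minimizes over input distributions $(1-\alpha)U+\alpha\nu$, where $U$ is uniform and $\alpha\le1/2$. A tilde hides a factor polynomial in $d$. The upper bounds in entries with a tilde use one irrelevant input bit.

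| Convex losses | Outputs | Uniform inputs | Best perturbation of mass $\alpha$ |
|---|---|---|---|
| Every input and label | $[-1,1]$ | $\Theta(2^d)$ | $\Theta(2^d)$ |
| Population risks of the targets | $[-1,1]$ | $\tilde\Theta(2^{d/2})$ | $\tilde\Theta(\min\{2^{d/2},\alpha^{-2}\})$ |
| Population risks of the targets | $\mathbb R$ | $\Theta(2^{d/2})$ | $\tilde\Theta(\min\{2^{d/2},\alpha^{-1}\})$ |

Theorem 3 gives the population lower bounds. An explicit product model attains the order $2^{d/2}$ with zero error (Proposition 4). Theorem 5 gives the first row. The remaining constructions (Theorem 7) handle every function of Fourier $\ell_1$ norm at most $1/2$. In particular, a suitable change to a $1/d$ fraction of the input distribution admits a bounded model with polynomially many parameters and exactly convex risks, while pointwise convexity still costs $\Omega(2^d)$.

**Position relative to prior work.** The source paper obtains its exponent from the sign-rank bound of Forster (2002). Chornomaz et al. (2025) study general reductions to convex optimization, again with a convex loss for each example. Dimension bounds for linear approximation of orthogonal targets are classical; see Kamath et al. (2020). Theorem 5 reduces to such a bound.

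The closest lower-bound technique is that of Feldman et al. (2017). They, and independently Belloni et al. (2015), minimize a convex function of $q$ variables from polynomially many values of accuracy about $1/q$. With the statistical-query hardness of parity (Kearns, 1998), this already yields some exponential bound under uniform inputs, but the number of queries degrades the exponent. The exploratory distributions of Bubeck & Eldan (2016) offer another route, and the information ratio $\tilde O(q^4)$ of Lattimore (2020) corresponds to exponent $d/4$. Our Lemma 2 is a statement of this kind at a fixed optimality gap. It uses the Gibbs density familiar from Kalai & Vempala (2006). Our contribution is the exact exponents, their dependence on $\alpha$, and the models attaining them.

Daniely & Malach (2020) used a mixture distribution to reveal a parity to a nonconvex network. We borrow that idea and obtain convex risks. Our construction also uses restricted isometries, the hyperbolic entropy of Ghai et al. (2020), and the residual correction of the debiased Lasso (Zhang & Zhang, 2014). The additional ingredient is a uniform bound on the curvature of the corrected coefficients.

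## 2 Setting and the main statement

Put $N=2^d$, with $d\ge2$. For $A\subseteq[d]$ and $x\in\{-1,1\}^d$, let
$$\chi_A(x)=\prod_{i\in A}x_i,\qquad g_A=\chi_A/2.$$
These are the source paper's ReLU targets, restricted to the Boolean vertices. Let $\mathcal D_\alpha$ be the set of distributions $D=(1-\alpha)U+\alpha\nu$ on $\{-1,1\}^d$, with $\nu$ arbitrary.

An input is a pair $(x_0,x)$, where $x\sim D$ and $x_0$ is an independent uniform sign that the targets ignore. We write $\langle\cdot,\cdot\rangle_D$ and $\|\cdot\|_D$ for the resulting $L^2$ inner product and norm, and $|\cdot|$ for Euclidean length. The lower bounds apply in particular to models that ignore $x_0$.

A *model* assigns a real function $h_\theta$ on inputs to each $\theta$ in a convex set $\Theta\subseteq\mathbb R^q$. It is *bounded* if all outputs lie in $[-1,1]$. Its population risk for a target $f$ is
$$L_f(\theta)=\|h_\theta-f\|_D^2 .$$
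It has *error $\varepsilon$* if every $A$ has a witness $\theta_A\in\Theta$ with $L_{g_A}(\theta_A)\le\varepsilon^2$.

**Curvature.** A function is $\rho$-weakly convex if adding $\rho|\theta|^2/2$ makes it convex. When $\rho>0$, we assume that $\Theta$ lies in a ball of radius $R$, translate its center to the origin, and set $\bar\rho=\rho R^2$. For exact convexity we set $\bar\rho=0$ and need no radius. Averaging over inputs shows that the source paper's hypothesis makes every $L_{g_A}$ $\rho$-weakly convex.

**Output range.** To treat both output conventions together, set
$$\omega=\alpha\ \text{ for real outputs},\qquad \omega=\alpha^2\ \text{ for bounded models},$$
with $1/0=\infty$. Under either convention, let $q(D,\varepsilon)$ be the least dimension of a model with error $\varepsilon$ for which all $L_{g_A}$ are convex.

**Theorem 1 (The price of population convexity).** *There are universal constants $c,C>0$ such that, for $d\ge2$, $0<\varepsilon\le1/4$ and $0\le\alpha\le1/2$,*
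$$\boxed{c\min\{2^{d/2},\omega^{-1}\}\ \le\ \min_{D\in\mathcal D_\alpha}q(D,\varepsilon)\ \le\ (d/\varepsilon)^C\min\{2^{d/2},\omega^{-1}\}.}$$

The two inequalities are proved in Sections 3 and 5.

## 3 A lower bound from population convexity

The first step finds a distribution on parameters that changes little under a step of size about $1/q$ toward any witness. After that step, the corresponding risks lie below the mean risk on average.

**Lemma 2 (A stable distribution of parameters).** *Let $K=\operatorname{conv}\{\theta_1,\dots,\theta_N\}\subseteq\mathbb R^q$. Let $\Phi_1,\dots,\Phi_N:K\to[0,3]$ be convex, with mean $\Phi$. Suppose that*
$$\frac1N\sum_j\Phi_j(\theta_j)\le\inf_K\Phi-\Delta,\qquad\Delta>0 .$$
*Put $t=\Delta/(18q)$ and $T_j\theta=(1-t)\theta+t\theta_j$. There is a random point $\theta$ in the relative interior of $K$ such that*
$$\mathbb E\,\phi(T_j\theta)\le e\,\mathbb E\,\phi(\theta)\quad\text{for all $j$ and all Borel }\phi\ge0, \tag{1}$$
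$$\frac1N\sum_j\mathbb E\,(\Phi-\Phi_j)(T_j\theta)\ge t\Delta/2. \tag{2}$$

*Proof.* The gap forces $\dim K\ge1$ and $\Delta\le3$, so $t\le1/6$. Give $\theta$ density proportional to $e^{-\beta\Phi}$ on $K$, with respect to Lebesgue measure on its affine hull, where $\beta=4q/\Delta$. Write $I_j=\Phi(T_j\theta)-\Phi(\theta)$.

The map $T_j$ sends $K$ into itself and has Jacobian at least $(1-t)^q\ge e^{-2qt}$. A change of variables gives
$$\mathbb E\big[\phi(T_j\theta)e^{-\beta I_j}\big]\le e^{2qt}\,\mathbb E\,\phi(\theta). \tag{3}$$
Convexity gives $I_j\le3t$. Since $2qt+3\beta t\le18qt/\Delta=1$, inequality (1) follows.

Taking $\phi=1$ in (3) and applying Jensen's inequality gives $\mathbb EI_j\ge-2qt/\beta=-t\Delta/2$. Convexity of the $\Phi_j$ gives
$$\frac1N\sum_j\Phi_j(T_j\theta)\le(1-t)\Phi(\theta)+\frac tN\sum_j\Phi_j(\theta_j)\le\Phi(\theta)-t\Delta .$$
Combining these two estimates proves (2). □

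**Theorem 3 (Population lower bound).** *Let $D\in\mathcal D_\alpha$. Suppose a $q$-parameter model has error $\varepsilon$ and every $L_{g_A}$ is $\rho$-weakly convex. If*
$$\gamma:=\tfrac14(1-\alpha)(1-2^{-d})-\varepsilon^2-\bar\rho/2>0,$$
*then, for a universal constant $c>0$,*
$$\boxed{q\ge c\min\{\gamma^2\,2^{d/2},\ \gamma^4/\omega\}.}$$

*Proof.* Let $K$ be the convex hull of the witnesses. Put $F_A=L_{g_A}+\rho|\theta|^2/2$, and let $F$ be the mean of these convex functions. At every witness, and hence throughout $K$,
$$F_A\le(1+\varepsilon)^2+\bar\rho/2\le9/4 .$$
In particular, $\|h_\theta\|_D\le2$ on $K$.

The mean of the targets is $\frac12\mathbf 1\{x=\mathbf 1\}$, where $\mathbf 1$ also denotes the all-ones vertex. The centered targets are therefore $\tilde g_A=g_A\mathbf 1\{x\ne\mathbf 1\}$. Expanding squares gives
$$F-F_A=2\langle h_\theta,\tilde g_A\rangle_D,\qquad F\ge\frac1N\sum_A\|\tilde g_A\|_D^2\ge\varepsilon^2+\bar\rho/2+\gamma. \tag{4}$$
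The witnesses cannot all coincide, so $q\ge1$.

No measurability assumption is needed. By (4) and Fourier inversion, the average of $h_\theta(x_0,x)$ over $x_0$ is a linear combination of the $F_A$ for each $x\ne\mathbf 1$. It is thus continuous on the relative interior of $K$. The inner products below depend only on these averages.

*Mixing in random witnesses.* Set $t=\gamma/(36q)$ and $m=6q+1$, so that $(m-1)t=\gamma/6$. Let $A_1,\dots,A_m$ be independent uniform subsets of $[d]$. Define
$$P\theta=\frac{\theta+t\sum_{i=2}^m\theta_{A_i}}{1+\gamma/6},\qquad \Phi_A(\theta)=\mathbb E\,F_A(P\theta).$$
The random affine map $P$ preserves $K$ and its relative interior. Each $\Phi_A$ is convex, takes values in $[0,3]$, and satisfies
$$\Phi_A(\theta_A)\le\varepsilon^2+\bar\rho/2+\gamma/2 .$$
By (4), Lemma 2 applies with $\Delta=\gamma/2$. Draw its point $\theta$ independently of the $A_i$, and put
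$$\xi=PT_{A_1}\theta=\frac{(1-t)\theta+t\sum_{i=1}^m\theta_{A_i}}{1+\gamma/6}.$$
Then (2) and (4) give
$$\frac{\gamma^2}{288q}\le(1-\alpha)\,\mathbb E\langle h_\xi,\tilde g_{A_1}\rangle_U+\alpha\,\mathbb E\langle h_\xi,\tilde g_{A_1}\rangle_\nu. \tag{5}$$

*The uniform term.* Bessel's inequality, applied to $h\mathbf 1\{x\ne\mathbf 1\}$, gives
$$\frac1N\sum_A|\langle h,\tilde g_A\rangle_U|\le\frac{\|h\|_U}{2\sqrt N}.$$
Condition on all the $A_i$, take absolute values, and use (1) to replace $\xi$ by $P\theta$ at the cost of a factor $e$. The point $P\theta$ is independent of $A_1$, and $(1-\alpha)\|h_{P\theta}\|_U\le2$. The first term of (5) is therefore at most $e/\sqrt N$.

*The perturbation term.* The point $\xi$ is symmetric in $A_1,\dots,A_m$. The functions $\tilde g_{A_i}$ are independent, centered, and bounded by $1/2$. Hence
$$\alpha\,\mathbb E\langle h_\xi,\tilde g_{A_1}\rangle_\nu
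=\alpha\,\mathbb E\Big\langle h_\xi,\frac1m\sum_i\tilde g_{A_i}\Big\rangle_\nu
\le\frac{\alpha\sup_{K}\|h_\theta\|_\nu}{2\sqrt m}.$$
On $K$ we always have $\alpha\|h_\theta\|_\nu\le\sqrt\alpha\,\|h_\theta\|_D\le2\sqrt\alpha$. For a bounded model we also have $\alpha\|h_\theta\|_\nu\le\alpha$. Under either convention,
$$\frac{\gamma^2}{288q}\le\frac e{\sqrt N}+\sqrt{\frac{\omega}{6q}} .$$
One of the two terms on the right is at least half the left side, which proves the theorem. □

Under the assumptions of Theorem 1, $\gamma\ge3/32-1/16=1/32$. This proves its lower bound.

## 4 A quadratic separation from pointwise convexity

With uniform inputs and real outputs, Theorem 3 is tight up to a constant.

**Proposition 4 (An exact product model).** *For $D=U$, there is a real-output model with*
$$q=2^{\lfloor d/2\rfloor}+2^{\lceil d/2\rceil}-2$$
*that ignores $x_0$, represents every $g_A$ exactly, and makes every $L_{g_A}$ convex.*

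*Proof.* Split $[d]$ into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $\theta=(a,b)$, where $a$ and $b$ are probability vectors indexed by the subsets of the respective blocks. This domain has dimension $q$. Define
$$h_{(a,b)}=\frac12\Big(\sum_B\sqrt{a_B}\,\chi_B\Big)\Big(\sum_{B'}\sqrt{b_{B'}}\,\chi_{B'}\Big).$$
Parseval's identity gives $\|h_{(a,b)}\|_U^2=1/4$, so
$$L_{g_{B\cup B'}}(a,b)=\tfrac12\big(1-\sqrt{a_Bb_{B'}}\big).$$
This is convex because the geometric mean is concave. It vanishes when $a_B=b_{B'}=1$. □

Pointwise convexity permits no such saving. The next result doubles the exponent in Theorem 5 of the source paper, throughout the same curvature range and assuming only mean-square approximation.

**Theorem 5 (Pointwise convexity costs $2^d$).** *Suppose a bounded $q$-parameter model has error $\varepsilon$ under $U$, and the losses $(h_\theta\pm1)^2$ are $\rho$-weakly convex at every input. If $\gamma_0:=1-(\frac12+\varepsilon)^2-\bar\rho/2>0$, then*
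$$\boxed{q+1\ge\gamma_0^2\,2^d/16.}$$

*Proof.* Fix an input and put $\kappa(\theta)=h_\theta^2+\rho|\theta|^2/2$. By hypothesis, $h_\theta+\kappa/2$ is convex and $h_\theta-\kappa/2$ is concave. The first dominates the second on $\Theta$.

When a finite convex function dominates a finite concave function on a nonempty convex set, an affine function lies between them. This follows from Fenchel duality (Rockafellar, 1970, Theorem 31.1). Applying it at each input gives functions $a_\theta$, affine in $\theta$, with
$$|a_\theta-h_\theta|\le\tfrac12(h_\theta^2+\bar\rho/2).$$
Thus $|a_\theta|\le2$ and, pointwise,
$$2\chi_Aa_\theta\ge1-(h_\theta-\chi_A)^2-\bar\rho/2 .$$
Since $\|h_{\theta_A}-\chi_A\|_U\le\frac12+\varepsilon$, we obtain $\langle a_{\theta_A},\chi_A\rangle_U\ge\gamma_0/2$.

All the $a_\theta$ lie in one linear space of dimension at most $q+1$. Its orthogonal projection $\Pi$ must satisfy $\|\Pi\chi_A\|_U\ge\gamma_0/4$ for every $A$. Finally, $\sum_A\|\Pi\chi_A\|_U^2\le q+1$. □

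The linear model $\sum_Aw_Ag_A$ on the probability simplex shows that $2^d-1$ parameters suffice. For $D\in\mathcal D_\alpha$ with $\alpha\le1/2$, error $1/4$ under $D$ implies error at most $\sqrt2/4<1/2$ under $U$. These observations complete the first row of the table.

## 5 Matching constructions

We now enlarge the target family to
$$\mathcal F=\{f_w:\|w\|_1\le1\},\qquad f_w=\sum_Aw_Ag_A .$$
The parameter representing $f_w$ will be a short linear sketch $Vw$. The difficulty is to decode it with very little curvature.

### 5.1 A decoder with nearly affine coordinates

Let $V\in\mathbb R^{q\times N}$ have columns $v_A$, and put $E=V^\top V-I$. Call $V$ a *$(k,\delta)$-isometry* if every principal submatrix of $E$ of order at most $k$ has operator norm at most $\delta$.

We use the following known fact (Foucart & Rauhut, 2013, Theorems 9.2 and 12.31; see also Rudelson & Vershynin, 2008). There is a universal $C_0$ such that, for $0<\delta<1$ and $q\ge C_0\delta^{-2}kd^4$, each of these matrices is a $(k,\delta)$-isometry with probability at least $3/4$:

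- the matrix with independent $\mathcal N(0,1/q)$ entries;
- the matrix $V_{iA}=\chi_A(x^i)/\sqrt q$, where $x^1,\dots,x^q$ are independent and uniform.

Fix $0<\varepsilon\le1/4$ and set
$$\eta=\frac{\varepsilon^2}{25},\qquad \ell=\frac{\ln(N/\eta)}{\eta},\qquad\delta=\frac\eta\ell,\qquad k=\Big\lceil\frac4{\tau\delta^2}\Big\rceil, \tag{6}$$
where $0<\tau\le\eta^2/\ell$ will be chosen later. Note that $\eta\le1/400$ and $\delta\le\eta^2$.

**Lemma 6 (Decoding with small curvature).** *Let $V$ be a $(k,\delta)$-isometry with the parameters (6), and let $\Theta=\{Vw:\|w\|_1\le1\}$. There are smooth maps $z:\Theta\to\mathbb R^N$ and $r:\Theta\to\mathbb R^q$, and a convex function $\Lambda:\Theta\to[0,\ell]$, such that:*

*(a) $\theta=Vz+r$, $\ \|z\|_1\le1+3\eta$, and $|r|^2\le\tau\ell$;*

*(b) $2|b|\Lambda+\langle b,r\rangle$ is convex for every $b\in\mathbb R^q$;*

*(c) with $\hat w_A=z_A+\langle v_A,r\rangle$, both functions $6\delta\Lambda\pm\hat w_A$ are convex for every $A$.*

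*Proof.* For $y\in\mathbb R^q$, write $s=V^\top y$ and define
$$\Psi(y)=\frac\tau2|y|^2+\sum_A\frac{\cosh s_A-1}{\sinh\ell}.$$
This function is smooth and strongly convex, so $\nabla\Psi$ is a diffeomorphism of $\mathbb R^q$. Let $\Lambda$ be the convex conjugate of $\Psi$, and set
$$y=\nabla\Lambda(\theta),\qquad r=\tau y,\qquad z_A=\frac{\sinh s_A}{\sinh\ell},\qquad X=\operatorname{diag}\Big(\frac{\cosh s_A}{\sinh\ell}\Big).$$
The identity $\theta=\nabla\Psi(y)$ reads $\theta=Vz+r$.

*Size.* For $\theta=Vw$ with $\|w\|_1\le1$,
$$\tau|y|^2+\sum_A|s_A||z_A|=\langle y,\theta\rangle=\langle s,w\rangle\le\|s\|_\infty. \tag{7}$$
If $s\ne0$, a largest coordinate of $s$ must therefore have $|z_A|\le1$. Hence $\|s\|_\infty\le\ell$, and (7) gives $|r|^2\le\tau\ell$. Since $\Psi\ge0=\Psi(0)$, we also have $0\le\Lambda(\theta)\le\langle y,\theta\rangle\le\ell$.

By (7), the coordinates with $|s_A|>(1-\eta)\ell$ contribute at most $1/(1-\eta)$ to $\|z\|_1$. Every other coordinate has $|z_A|\le e^{-\eta\ell}=\eta/N$. This proves (a). It also gives
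$$\operatorname{tr}X\le\|z\|_1+N/\sinh\ell\le2. \tag{8}$$

*Second derivatives.* Move $\theta$ along a line at constant speed, and use dots for derivatives. Put $M=\tau I+VXV^\top$ and $p_A=z_A\dot s_A^2$. Differentiating $\theta=\tau y+Vz$ gives
$$\dot\theta=M\dot y,\qquad\ddot z=X\ddot s+p,\qquad\ddot y=-M^{-1}Vp .$$
Moreover,
$$\ddot\Lambda=\langle\dot y,M\dot y\rangle\ge\sum_AX_{AA}\dot s_A^2\ge\|p\|_1. \tag{9}$$
Since $\|\tau M^{-1}\|\le1$ and $|v_A|\le2$, we get $|\ddot r|\le2\ddot\Lambda$. This proves (b).

The vector $\hat w=z+\tau s$ has second derivative
$$\big[I-(\tau I+X)V^\top M^{-1}V\big]p .$$
By (9), it remains to show that every entry of the bracketed matrix has absolute value at most $6\delta$.

*The entrywise estimate.* Fix indices $A,B$, and let $\mathbf e_B$ be the standard basis vector. Set
$$a=V^\top M^{-1}V\mathbf e_B,\qquad\zeta=(\tau I+X)a-\mathbf e_B .$$
We must bound $\zeta_A$. From $V^\top M=(\tau I+V^\top VX)V^\top$, we get $(\tau I+(I+E)X)a=(I+E)\mathbf e_B$. With $W=X(\tau I+X)^{-1}$, this becomes
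$$\zeta=E\big((I-W)\mathbf e_B-W\zeta\big). \tag{10}$$

Let $\widehat W$ be $W$ with its diagonal entries at $A$ and $B$ raised to one. Then $0\prec W\preceq\widehat W\preceq I$, and (8) gives $\operatorname{tr}\widehat W\le2+2/\tau\le\delta^2k$. Appendix A shows that these conditions imply
$$\|\widehat W^{1/2}E\widehat W^{1/2}\|\le3\delta .$$
Multiplying (10) by $\widehat W^{1/2}$ therefore yields
$$|\widehat W^{1/2}\zeta|\le3\delta\,\big|\widehat W^{-1/2}\big((I-W)\mathbf e_B-W\zeta\big)\big|\le3\delta\big(1+|\widehat W^{1/2}\zeta|\big).$$
Thus $|\zeta_A|\le|\widehat W^{1/2}\zeta|\le6\delta$, which proves (c). □

Since $0\le\delta\Lambda\le\eta$, a single convex function of size $O(\eta)$ absorbs the curvature of each of the $2^d$ corrected coefficients.

### 5.2 From the decoder to a model

**Theorem 7 (Matching upper bounds).** *Let $0<\varepsilon\le1/4$ and $0<\alpha\le1/2$. In each case below there is a model, using the bit $x_0$, such that for every $f\in\mathcal F$ the risk $L_f$ is convex and takes a value at most $\varepsilon^2$:*

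1. *for $D=U$, a bounded model with $q\le(d/\varepsilon)^C\,2^{d/2}$;*
2. *for some $D\in\mathcal D_\alpha$, a real-output model with $q\le(d/\varepsilon)^C\alpha^{-1}$;*
3. *for some $D\in\mathcal D_\alpha$, a bounded model with $q\le(d/\varepsilon)^C\alpha^{-2}$.*

*Here $C$ is universal.*

*Proof.* In case 1, read $\alpha=0$ throughout. In the three cases take, respectively,
$$\tau=\min\Big\{N^{-1/2},\frac{\delta^2}{16\ell}\Big\},\qquad\tau=\frac{\alpha\eta^2}\ell,\qquad\tau=\frac{\alpha^2\delta^2}{4\ell}.$$
Each choice satisfies $\tau\ell\le\eta^2$. Let $q=\lceil C_0\delta^{-2}kd^4\rceil$, which obeys the stated bound by (6).

*Step 1: representing the residual.* We construct a $(k,\delta)$-isometry $V$, a distribution $D$, and a linear map $J$ from $\mathbb R^q$ to functions of $x$, with the following properties. The adjoint $J^*$ is taken in $L^2(D)$.

(i) $4\langle g_A,g_B\rangle_D=(I+\alpha E)_{AB}$ and $4\langle Jr,g_A\rangle_D=\langle r,v_A\rangle$.

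(ii) If $|r|^2\le\tau\ell$, then $\|Jr\|_D\le\eta$.

(iii) In cases 1 and 3, if $|r|^2\le\tau\ell$ and $\psi$ is supported on $\{|Jr|>1/8\}$ with $\|\psi\|_\infty\le1$, then $|J^*\psi|\le\delta$.

In cases 2 and 3, choose an isometry $V_{iA}=\chi_A(x^i)/\sqrt q$. Let $\nu$ be the empirical distribution of the $x^i$, let $D=(1-\alpha)U+\alpha\nu$, and define
$$(Jr)(x)=\frac1{2\sqrt q\,D(x)}\sum_{i:\,x^i=x}r_i .$$
Property (i) follows by substitution. Since $D(x)\ge\alpha\,\#\{i:x^i=x\}/q$, Cauchy–Schwarz gives $\|J\|^2\le1/(4\alpha)$, which proves (ii). For (iii), we have $|\psi|\le8|Jr|$ pointwise, so in case 3
$$|J^*\psi|\le8\|J\|^2|r|\le2\sqrt{\tau\ell}/\alpha=\delta .$$

In case 1, take $V$ Gaussian. The matrix $\widetilde V$ with columns $\tilde v_x=N^{-1/2}\sum_A\chi_A(x)v_A$ has the same distribution. Fix an outcome in which both are $(k,\delta)$-isometries, and define $Jr=\sum_A\langle r,v_A\rangle g_A$. Then (i) holds, and
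$$(Jr)(x)=\frac{\sqrt N}2\langle r,\tilde v_x\rangle,\qquad J^*\psi=\frac{\widetilde V\psi}{2\sqrt N}.$$
Our parameters satisfy $N\tau\ell/k\le N\tau^2\delta^2\ell/4\le\eta^2$. Splitting the columns of $V$ into groups of at most $k$ proves (ii):
$$\|Jr\|_U^2=\tfrac14|V^\top r|^2\le\tfrac12(N/k+1)\tau\ell\le\eta^2 .$$
If $S$ is a set of at most $k$ points where $|Jr|>1/8$, the isometry property of $\widetilde V$ gives $|S|/64\le N\tau\ell/2$. Since $32N\tau\ell<k$, there are at most $32N\tau\ell$ such points altogether. Applying the isometry property to $\psi$ now gives $|J^*\psi|\le4\sqrt{\tau\ell}\le\delta$, which is (iii).

*Step 2: the model.* Take $\Theta,z,r,\Lambda$ from Lemma 6, and put $n=Jr$. In cases 1 and 3, let $\bar n$ be $n$ clipped to $[-1/8,1/8]$, and let $Q=\mathbb E_D(|n|-1/8)_+$. In case 2, let $\bar n=n$ and $Q=0$. By (ii), $0\le Q\le\eta$. Define
$$u=f_z+\bar n,\qquad G=\tfrac14|\theta|^2+4\eta+7\delta\Lambda+Q,$$
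$$h_\theta=u+x_0\sqrt{G-\|u\|_D^2}. \tag{11}$$

We first check that the square root is real and small. Every entry of $E$ has absolute value at most $\delta$. Hence (i) gives, for all $a\in\mathbb R^N$,
$$\big|\,4\|f_a\|_D^2-|Va|^2\,\big|\le\delta\|a\|_1^2. \tag{12}$$
Let $\theta=Vw$ with $\|w\|_1\le1$. Then $|V(w-z)|=|r|\le\eta$ and $\|w-z\|_1\le3$, so (12) gives $\|f_z-f_w\|_D\le2\eta$. Together with (ii), this yields
$$\|u-f_w\|_D\le3\eta .$$
Using $\|f_w\|_D\le1/2$ and (12) again, we get $\big|\|u\|_D^2-|\theta|^2/4\big|\le4\eta$. Therefore
$$0\le G-\|u\|_D^2\le16\eta .$$

The model is thus well defined, and
$$L_{f_w}(Vw)\le9\eta^2+16\eta\le\varepsilon^2 .$$
In cases 1 and 3, its outputs satisfy $|h_\theta|\le(1+3\eta)/2+1/8+4\sqrt\eta<1$.

*Step 3: convexity.* Fix $f\in\mathcal F$. Independence of $x_0$ gives $L_f=G-2\langle u,f\rangle_D+\|f\|_D^2$. Up to an additive constant, this equals
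$$\tfrac14|\theta|^2+\Big[3\delta\Lambda-2\langle f_z+n,f\rangle_D\Big]+\Big[4\delta\Lambda+Q+2\langle n-\bar n,f\rangle_D\Big]. \tag{13}$$

By (i) and the identity $Vz=\theta-r$,
$$4\langle f_z+n,g_A\rangle_D=(1-\alpha)\hat w_A+\alpha\langle\theta,v_A\rangle .$$
Lemma 6(c) therefore makes the first bracket convex for $f=\pm g_A$. Every $f\in\mathcal F$ is a convex combination of these functions, so the first bracket is always convex.

In case 2, the second bracket is $4\delta\Lambda$, which is convex. In the other cases, $|f|\le1/2$ gives
$$\begin{aligned}
Q+2\langle n-\bar n,f\rangle_D
&=\mathbb E_D\big[(1+2f)(n-\tfrac18)_++(1-2f)(-n-\tfrac18)_+\big]\\
&=\max_{-(1-2f)\le\psi\le1+2f}\Big\{\langle J^*\psi,r\rangle-\tfrac18\mathbb E_D|\psi|\Big\}.
\end{aligned}$$
For each $\theta$, some maximizer is supported on $\{|n|>1/8\}$, and it is bounded by two. By (iii), adding the constraint $|J^*\psi|\le2\delta$ leaves the maximum unchanged for every $\theta\in\Theta$.

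The resulting set of functions $\psi$ does not depend on $\theta$. For each of them, Lemma 6(b) shows that $4\delta\Lambda+\langle J^*\psi,r\rangle$ is convex. The second bracket in (13) is thus a maximum of convex functions, and $L_f$ is convex. □

Since $U\in\mathcal D_\alpha$ for every $\alpha$, choosing the better applicable case proves the upper bound in Theorem 1.

## 6 Scope and conclusion

The lower bound holds for every distribution in $\mathcal D_\alpha$. The upper bounds that depend on $\alpha$ hold for a distribution chosen together with the model, and we do not classify individual perturbations. In Theorem 7, the bit $x_0$ lets the model raise its second moment to the prescribed value $G$ without changing its correlation with any target. We have not removed that bit, and we have not optimized the polynomial factors.

Convexity of population risk does not imply convexity of empirical losses. The predictions in (11) also involve sums over $2^d$ coefficients. The constructions therefore concern parameter dimension and do not supply an efficient learning algorithm.

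Within these limits, the exponents are determined. The source paper's hypothesis costs $\Theta(2^d)$ parameters. Its exponent $d/2$ is the exact price of convex population risks under uniform inputs. For bounded models, that price persists under all perturbations of mass up to $2^{-d/4}$, and favorable larger perturbations reduce it to $\alpha^{-2}$, up to polynomial factors in $d$.

## AI use statement

This paper was written by an AI system. Its proofs have not been checked by a proof assistant or by an independent reviewer.

## A The weighted isometry estimate

Let $V$ be a $(k,\delta)$-isometry, with $k$ an integer and $\delta\le1/2$. Let $W$ be diagonal, with $0\preceq W\preceq I$ and $\operatorname{tr}W\le\delta^2k$. We prove that $\|W^{1/2}EW^{1/2}\|\le3\delta$.

Write $W=W_1+W_2$, where $W_1$ keeps the diagonal entries exceeding $\delta^2$. There are at most $k$ of these, so
$$\|W_1^{1/2}EW_1^{1/2}\|\le\delta,\qquad\|VW_1^{1/2}\|^2\le1+\delta .$$

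The diagonal entries of $W_2/\delta^2$ lie in $[0,1]$ and sum to at most $k$. This matrix is therefore a convex combination of coordinate projections of rank at most $k$. Consequently,
$$\|VW_2^{1/2}\|^2=\|VW_2V^\top\|\le\delta^2(1+\delta)\le\delta .$$

The block $W_2^{1/2}EW_2^{1/2}$ is a difference of two positive semidefinite matrices of norm at most $\delta$, so its norm is at most $\delta$. The off-diagonal block $W_1^{1/2}V^\top VW_2^{1/2}$ has norm at most $\delta(1+\delta)$. Adding the block-diagonal and off-diagonal parts gives
$$\|W^{1/2}EW^{1/2}\|\le\delta+\delta(1+\delta)\le3\delta .\qquad\square$$
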